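# Universal Optimality of Predictive Control in Non-Stationary MDPs with Look-ahead Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for predictive control in non-stationary Markov Decision Processes (MDPs) typically rest on mixing conditions. They do not say whether another algorithm would do much better on the system at hand. We answer this question for all finite MDPs. Let $R_k(P)$ be the minimax dynamic regret, over bounded rewards, of a learner that knows the entire sequence $P$ of transition kernels and sees rewards $k$ steps ahead. We prove that planning $3k-2$ steps ahead and replanning every $k$ steps has regret $O(\log(2+D/k))\,R_k(P)$ for **every** $P$. Here $D\le T$ is the largest span of an optimal value function. The algorithm knows nothing outside its window, and the constant is absolute. Ordinary receding-horizon control is within a factor $O(k^2+\log D)$ of $R_k(P)$ with no extra look-ahead. Finally, every algorithm that lacks the distant kernels loses a factor $\Omega(\sqrt{\log(D/K)})$ on some system, where $K$ is its look-ahead.

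## 1 Introduction

Operators of energy systems and server farms often have good forecasts for the near future and little information beyond it. The standard way to use such forecasts is to optimize over the forecast window, execute the beginning of the plan, and plan again. Zhang, Nakahira and Qu (2025) studied this rule in non-stationary MDPs under the name Model Predictive Dynamic Programming (MPDP). Under an ergodicity condition with parameters $J$ and $\gamma<1$, they bound its regret with $k$ exact predictions by $T\gamma^{\lfloor k/J\rfloor}$ times a diameter.

A bound of this form leaves two matters open. First, many systems do not mix. They may be deterministic or periodic, or they may contain irreversible decisions. Second, even on a system that mixes, the bound does not compare predictive control with what is achievable there. A matching lower bound over a class of systems would not settle this either, because it would concern only the hardest member of the class.

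We therefore ask whether a single predictive controller can compete, on every system, with the best algorithm designed for that system. The competitor knows all future transition kernels, remembers the whole past, and may randomize. Its only handicap is that rewards are revealed $k$ steps ahead. We call its minimax regret $R_k(P)$.

**Contribution:** We show that such a controller exists.

1. Planning $k+2m-2$ steps ahead and committing to the plan for $m$ steps has regret $O\big((k/m)^2+\log(2+D/k)\big)R_k(P)$ for every kernel sequence $P$ (Theorem 4.1). The factor does not depend on the numbers of states and actions. For $m=k$ it is always $O(\log T)$, and it is $O(1)$ once $k\ge D$. Prediction errors enter additively.
2. The case $m=1$ is MPDP. On any family of systems with bounded $D$, the regret of MPDP therefore decays exponentially in $k$ whenever that of any algorithm does, and at the optimal exponential rate (Corollary 4.3).
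3. No algorithm achieves a constant factor in general (Theorem 4.4). For MPDP, a factor of order at least $k$ is unavoidable (Proposition 4.5).

The proof turns the mistakes of the planner into a lower bound for all learners. Given rewards on which the planner does badly, we construct random bounded rewards on the same kernels. No learner profits from them in expectation, while a clairvoyant policy does.

### 1.1 Related Works

**Non-stationary MDPs with predictions.** Alden and Smith (1992) bounded the error of rolling-horizon planning by a coefficient of ergodicity. Zhang et al. (2025) gave dynamic regret bounds with inexact predictions, and we adopt their model. Musavi and Ornik (2026) and Musavi et al. (2026) treat intermittent updates, again under a contraction condition. None of these bounds is relative to the best regret achievable on the given system. Merlis (2026) and Pla et al. (2026) study look-ahead on *realized* transitions, which is a different kind of information.

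**Model predictive control.** Exponential regret bounds are known for linear systems (Yu et al., 2020; Lin et al., 2021) and under perturbation bounds (Lin et al., 2022). The algorithm we analyze is not new. Commitment to several steps of a plan appears in Chen et al. (2016) and in Müller and Grüne (2016). The latter also showed that replanning at every step can fail on periodic problems. What is new here is the guarantee.

**Optimality for a given system.** Goel and Hassibi (2020) construct regret-optimal controllers for known linear-quadratic systems. Polatov and Sabag (2026) do so for known finite-state systems, with a causal controller and a look-ahead benchmark. Xu (2026) proves a minimax converse for a tracking reduction in online linear control, with a system-dependent factor. Our controller is not given the system beyond its window. Fixing a structure and taking the worst case over the remaining input is called *universal optimality* in distributed computing (Haeupler et al., 2021). Allowing a somewhat longer window is resource augmentation in the sense of Sleator and Tarjan (1985). We know of no earlier theorem of this kind for MDPs with look-ahead.

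## 2 Problem Formulation

The MDP has finite state and action spaces $\mathcal S,\mathcal A$ and an initial state $s_0$. For $0\le t<T$ it has kernels $P_t(\cdot|s,a)$ and rewards $r_t(s,a)\in[0,1]$. A *policy* is a deterministic map from times and states to actions. Let $V_t^r(s)$ be the optimal expected reward from state $s$ at time $t$. The dynamic regret of an algorithm is

$$\mathcal R(\mathrm{ALG};P,r)=V_0^r(s_0)-\mathbb E^{\mathrm{ALG}}\sum_{t=0}^{T-1}r_t(s_t,a_t).$$

An algorithm with look-ahead $K$ receives, at time $t$, forecasts $\hat r_{t+\ell|t}\in[0,1]$ and forecast kernels $\hat P_{t+\ell|t}$ for $0\le\ell\le K$. The MDP and the forecasts are fixed before play.

**Assumption 1 (prediction error).** For all $s,a,t$ and $0\le \ell\le K$ with $t+\ell<T$,

$$|\hat r_{t+\ell|t}(s,a)-r_{t+\ell}(s,a)|\le\epsilon,\qquad \|\hat P_{t+\ell|t}(\cdot|s,a)-P_{t+\ell}(\cdot|s,a)\|_{\rm TV}\le\delta .$$

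Total variation is half the $\ell_1$ distance. We assume nothing about $P$ itself.

**Definition 1 (benchmark).** An *informed learner* with look-ahead $k$ knows all of $P$. Its action at time $t$ may depend on its trajectory, on private randomness, and on the exact reward functions up to time $t+k$. Set

$$R_k(P)=\inf_{\text{informed learners}}\ \sup_{r}\ \mathcal R(\mathrm{ALG};P,r).$$

The benchmark can decay with $k$ in many ways.

**Example 1.** The first transition draws a contract length $N$ from a finitely supported distribution and stores it in the state. Every $N$ steps, the learner chooses one of two suppliers and is bound to it for the next $N-1$ steps. At each choice, $n=(N-1-k)_+$ of these steps are unseen.

The minimax regret per contract is $n/2$. For the lower bound, give all unseen reward to a random supplier. For the upper bound when $n>0$, choose a supplier whose visible advantage is $c$ with probability $(n+c)/2n$, clipped to $[0,1]$. Hence

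$$\lim_{T\to\infty}R_k(P)/T=\tfrac12\,\mathbb E\big(1-(k+1)/N\big)_+ .$$

Suitable tails of $N$ give the rate $k^{-\alpha}$ for any $\alpha>0$, or $1/\log k$, over arbitrarily long ranges of $k$.

## 3 Preliminary

### 3.1 Span Semi-norm and Bellman Operator

Write $\operatorname{sp}(f)=\max f-\min f$. For a reward function, the extrema are over state-action pairs. The Bellman operator is

$$L_t^rv(s)=\max_a\{r_t(s,a)+P_tv(s,a)\},\qquad P_tv(s,a)=\sum_{s'}P_t(s'|s,a)v(s').$$

A policy is *greedy* for a solution of $V_t=L_t^rV_{t+1}$ if it attains these maxima. For times $x\le y$ and $f:\mathcal S\to\mathbb R$, define

$$M^+_{x,y}f(s)=\max_\pi\mathbb E^\pi[f(s_y)\mid s_x=s],\qquad M^-_{x,y}f=-M^+_{x,y}(-f),$$

$$\operatorname{osc}_{x,y}f=M^+_{x,y}f-M^-_{x,y}f .$$

Thus $\operatorname{osc}_{x,y}f\ge 0$ measures how much the decisions in $[x,y)$ can change the mean of $f(s_y)$. The operator $M^+_{x,y}$ is a composition of zero-reward Bellman operators. It is monotone and subadditive, and one policy attains it for all $s$ (Puterman, 1994).

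**Proposition 3.1.** Let $V^0,V^1$ both satisfy $V_t=L_t^rV_{t+1}$ for $x\le t<y$. Let $\pi^i$ be greedy for $V^i$, and put $u=V^1-V^0$.

- **(a)** Every strategy satisfies $\mathbb E[\sum_{t=x}^{y-1}r_t(s_t,a_t)+V^i_y(s_y)]\le\mathbb E V^i_x(s_x)$, with equality for $\pi^i$.
- **(b)** $\mathbb E^{\pi^0}[u_y(s_y)\mid s_x=s]\le u_x(s)\le\mathbb E^{\pi^1}[u_y(s_y)\mid s_x=s]$.
- **(c)** For any $f$ and $p\le x\le y$, we have $M^+_{p,x}\operatorname{osc}_{x,y}f\le\operatorname{osc}_{p,y}f$.

### 3.2 Diameter

Zhang et al. (2025) use a diameter to bound spans of value functions. We work with the span directly:

$$D=D(P)=\max\Big\{1,\ \sup_r\max_t\operatorname{sp}(V^r_t)\Big\}.$$

We always have $D\le T$. The algorithm does not need to know $D$.

**Convention.** In the proofs we extend time in both directions, and let $P_t$ send every state to $s_0$ when $t<0$ or $t\ge T-1$. The true rewards vanish outside $[0,T)$, but auxiliary rewards need not. At the added times the state is $s_0$ and actions do not affect transitions, so maximizing the immediate reward incurs no regret. The extension therefore increases neither $R_k(P)$ nor $D$.

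**Proposition 3.2.** For $x<y$, we have $\operatorname{sp}(M^+_{x,y}f)\le\min\{1,D/(y-x)\}\operatorname{sp}(f)$.

Both propositions are proved in Appendix A.

## 4 Main Results

### 4.1 Algorithm Design

**Algorithm 1: Committed-horizon dynamic programming, $\mathrm{CHDP}(K,m)$.** At each time $x=0,m,2m,\dots$:

1. Obtain the forecasts for steps $x,\dots,\min\{x+K,T-1\}$.
2. Solve the forecast MDP on these steps by backward induction, with zero terminal value and any fixed tie-breaking rule.
3. Follow the resulting state-feedback policy for $m$ steps.

The case $m=1$ is MPDP.

### 4.2 Regret Guarantee

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $1\le m\le k$ and $K=k+2m-2$. For every finite MDP and all forecasts satisfying Assumption 1,

$$\mathcal R(\mathrm{CHDP}(K,m);P,r)\le C\left[\Big(\frac km\Big)^2+\log\Big(2+\frac Dk\Big)\right]R_k(P)+12\,\frac km\,T(\epsilon+D\delta).$$

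With $m=\lceil\theta k\rceil$ and $\theta\in(0,1]$, a look-ahead of at most $(1+2\theta)k$ gives the factor $O(\theta^{-2}+\log(2+D/k))$.

A term of order $\epsilon T$ is unavoidable for every $P$ with at least two actions. To see this for $\epsilon\le1/2$, forecast $1/2$ everywhere. At each step, pay $1/2+\epsilon$ for a fresh random action and $1/2-\epsilon$ for the others.

The choices $m=k$ and $m=1$ give the following corollaries, with an absolute constant $C'$. The left inequalities hold because, with exact forecasts, CHDP is itself an informed learner.

**Corollary 4.2.** With exact forecasts, every $P$ satisfies

$$R_{3k}(P)\le\sup_r\mathcal R(\mathrm{CHDP}(3k-2,k);P,r)\le C'\log(2+D/k)\,R_k(P).$$

So a regret bound that holds for all rewards, proved for any algorithm under any hypothesis on the kernels, transfers to CHDP at the cost of a logarithm and a tripled window.

**Corollary 4.3.** With exact forecasts and look-ahead $k\ge1$, every $P$ satisfies

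$$R_k(P)\le\sup_r\mathcal R(\mathrm{MPDP};P,r)\le C'(k^2+\log D)\,R_k(P).$$

On a family of systems with bounded $D$, the two sides differ by a polynomial in $k$. They therefore have the same exponential rate of decay.

The next result shows that a growing factor is a true price of not knowing the distant kernels. It holds even against a benchmark with no look-ahead. Note that $R_0(P)\ge R_k(P)$.

**Theorem 4.4.** Let $K\ge0$, $H\ge1$ and $T\ge(K+2)2^H$. There are a reward sequence $r$ and a family $\mathcal P$ of kernel sequences, with $2H+4$ states, two actions and $D\le(K+2)2^H$, such that the following holds. For every randomized algorithm that at time $t$ knows only $\mathcal P$, $r$, its trajectory and $P_0,\dots,P_{t+K}$, some $P\in\mathcal P$ gives positive regret satisfying

$$\mathcal R(\mathrm{ALG};P,r)\ge\frac{\sqrt H}{40}\,R_0(P).$$

Finally, without commitment the factor must grow with $k$. The example follows the idea of Müller and Grüne (2016).

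**Proposition 4.5.** There is a stationary deterministic $P$ on three states with $D=1$ and $R_k(P)\le T/(k+1)$ for all $k$. On this $P$, MPDP with any exact look-ahead $K\ge1$ has regret at least $(T-K-2)/8$ for some stationary reward.

## 5 Proof Outline

We outline the proof of Theorem 4.1. Fix $P,r,k,m$ and the forecasts, and put $\kappa=k/m$. CHDP then follows a fixed policy $\hat\pi$, which we extend arbitrarily outside $[0,T)$.

**Step 1: Turning one dilemma into a lower bound.** We consider random real-valued reward sequences $g$ that take finitely many values. Call $g$ *fair* if every informed learner with look-ahead $k$, run on $g$, has $\mathbb E\sum_tg_t(s_t,a_t)\le0$.

A *scenario* on a finite time interval $I$ is a random pair $(g,\pi)$ such that:

- $g$ is fair, vanishes outside $I$, and has $\operatorname{sp}(g_t)\le1$ for all $t$;
- $\pi$ is a policy on $I$, which may be correlated with $g$.

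Its *gain from $s$* is the expected total of $g$ under $\pi$, started in $s$ at the left end of $I$.

**Lemma 5.1.** Mixtures, nonnegative multiples and independent sums of fair sequences are fair. If $I$ starts at a time at most $0$, every scenario on $I$ has gain at most $R_k(P)$ from $s_0$.

Scenarios are built from pairs of futures that cannot be told apart in time.

**Definition 2 (fork).** A *fork* consists of:

- integer times $p,b,c,z$ with $p\le b$ and $b+k\le c<z$;
- rewards $r^0,r^1$ with values in $[0,1]$ that agree on $[b,c)$;
- functions $V^0_t,V^1_t$ for $b\le t<z$, with $V^i_t=L_t^{r^i}V^i_{t+1}$ for $b\le t<z-1$.

Its *stake* $w:\mathcal S\to[0,\infty)$ and its *weight* $\lambda$ are

$$w=\operatorname{osc}_{p,b}(V^1_b-V^0_b),\qquad \lambda=1+\frac{\max_{i,t}\operatorname{sp}(V^i_t)}{\min\{c-k-b+1,\ z-c\}}.$$

**Lemma 5.2.** Every fork yields a scenario on $[p,z)$ whose gain from each $s$ is at least $w(s)/(4\lambda)$. The scenario is determined by a uniform coin $\omega\in\{0,1\}$. From time $b$ on, its policy may be any greedy policy for $V^\omega$.

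The construction charges the learner the mean value of the future before the coin is visible, and pays the true value afterwards. Both payments are made in installments, which keeps the rewards bounded even when the values are large.

**Step 2: Decomposing regret into forks.** Put $h_0=m\lceil3k/m\rceil$, so that $K+1<3k\le h_0<4k$, and put $h_\ell=3^\ell h_0$. Let $H\ge1$ be the smallest integer with $h_H\ge D$. Then $H\le2\log(2+D/k)$.

A *node* of level $\ell\in\{0,\dots,H\}$ is an interval $[ih_\ell,(i+1)h_\ell)$ with $i\ge0$. The *roots* are the level-$H$ nodes that meet $[0,T)$, and we consider only these and their descendants. A node of positive level has its three thirds as children. The children of a level-$0$ node are the *blocks* $[im,(i+1)m)$ inside it. Blocks are not counted as nodes.

For a block or node $J=[x,y)$, let $V^J$ be the optimal value function of the rewards $r_t\mathbf 1\{t<c_J\}$, where

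$$c_J=\begin{cases}x+K+1&\text{for a block},\\ x+2|J|&\text{for a node that is not a root},\\ \infty&\text{for a root}.\end{cases}$$

The *local regret* on $J$ is

$$X^J(s)=V^J_x(s)-\mathbb E^{\hat\pi}\Big[\sum_{t\in J}r_t(s_t,a_t)+V^J_y(s_y)\ \Big|\ s_x=s\Big].$$

For a node, $0\le X^J\le|J|+\operatorname{sp}(V^J_y)\le2|J|$. By telescoping,

$$\mathcal R(\mathrm{CHDP};P,r)=\sum_{\text{roots }J=[x,y)}\mathbb E^{\hat\pi}X^J(s_x).\tag{1}$$

For a block $B$ starting at $x$, put $n_B=\min\{K+1,(T-x)_+\}$ and $\eta_B=n_B(2\epsilon+3D\delta)$. For a node, put $\eta_J=\sum_{B\subset J}\eta_B$. Until the final proof in Appendix E, assume $\delta\le1/(4D)$.

**Lemma 5.3.** Every block satisfies $X^B\le\eta_B$.

For a node $J$ starting at $x$, define its *anchor* $p_J$, its *territory* $I_J$, and the functions $U^J_t$ by

$$p_J=x-2|J|,\qquad I_J=[x-2|J|,\ x+2|J|),\qquad U^J_t=M^+_{t,x}X^J\quad(t\le x).$$

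Abbreviate $U^J=U^J_{p_J}$. This is the largest expected local regret that a policy can set up from the anchor.

**Lemma 5.4.** Each node $J$ has a list of forks that start at $p=p_J$ and satisfy $[p,z)\subset I_J$. At level $0$ there are at most $4\kappa$ forks, each of weight at most $9\kappa$. At higher levels there are six, each of weight at most $10$. The sum $w_J$ of their stakes satisfies, pointwise,

$$U^J\le w_J+\begin{cases}\eta_J&\text{at level }0,\\[2pt] \sum_{J'\text{ child of }J}M^-_{p_J,p_{J'}}U^{J'}&\text{at higher levels}.\end{cases}\tag{2}$$

**Step 3: Combining the forks.** The stakes cannot simply be added. Collecting one stake changes the state distribution, and may lead away from the states where later stakes are large. The *minimum* $M^-$ in (2) resolves this difficulty, because it makes the recursion valid along any trajectory. If leaving a valuable region is possible, that possibility is itself a stake at a larger scale. Sampling a sparse set of forks from all scales gives the following.

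**Proposition 5.5.** Let $\rho=2^{14}\max\{\kappa^2,H\}$. For every root $J$ there is a scenario on $I_J$ whose gain from each $s$ is at least $(U^J(s)-\eta_J)/\rho$.

Appendix E chains these scenarios and applies Lemma 5.1.

## 6 Conclusion

For every sequence of kernels, committed predictive control with a moderately longer window is within a logarithmic factor of the best algorithm tailored to that sequence. Mixing affects how small the regret can be, but the near-optimality of predictive control does not depend on it.

Several gaps remain. With a proportionally longer window, the best possible factor lies between the orders $\sqrt{\log(D/k)}$ and $\log(D/k)$. For MPDP with bounded $D$, it lies between $k$ and $k^2$. We have not optimized $C$. We also treat prediction errors through uniform bounds, and do not claim optimality when errors grow along the window.

## A Span Semi-norm and Diameter

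**Proof of Proposition 3.1.** Part (a) follows by summing the Bellman inequalities.

For (b), let $a=\pi^1_t(s)$. Then $V^1_t(s)=r_t(s,a)+P_tV^1_{t+1}(s,a)$ and $V^0_t(s)\ge r_t(s,a)+P_tV^0_{t+1}(s,a)$. Hence $u_t(s)\le P_tu_{t+1}(s,a)$. Iterating gives the right inequality, and exchanging $0$ and $1$ gives the left one.

For (c), follow on $[p,x)$ a policy attaining the left side. Continue with either the maximizing or the minimizing policy for $f$. The two resulting means of $f(s_y)$ differ by exactly the left side. ∎

**Proof of Proposition 3.2.** The values of $M^+_{x,y}f$ lie in $[\min f,\max f]$, which gives the factor $1$.

For the other factor, normalize a nonconstant $f$ to have minimum $0$ and maximum $1$. Use the reward $r_t(s,a)=M^+_{t,y}f(s)$ on $[x,y)$ and zero elsewhere. Backward induction gives $V^r_t=(y-t)M^+_{t,y}f$ for $x\le t\le y$. Therefore $(y-x)\operatorname{sp}(M^+_{x,y}f)\le D$. ∎

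## B Proofs of Lemmas 5.1 and 5.2

**Proof of Lemma 5.1.** For a mixture, condition on the component. For a multiple, rescale the learner's input. For an independent sum $g+g'$, condition on $g'$. A learner run on $g+g'$ is then an informed learner run on $g$, so its expected $g$-total is at most zero. By symmetry, so is its expected $g'$-total.

For the last claim, fix $\xi>0$ and take an informed learner with worst-case regret at most $R_k(P)+\xi$. Feed it the rewards $g_t-\min g_t\in[0,1]$. The shifts require no extra look-ahead and do not change regret. For each realization of $(g,\pi)$, the expected total of $\pi$ exceeds that of the learner by at most $R_k(P)+\xi$. Average, use fairness, and let $\xi\to0$. ∎

**Proof of Lemma 5.2.** The construction is an averaged variant of potential-based reward shaping (Ng et al., 1999). Put $\bar V=(V^0+V^1)/2$ and $u=V^1-V^0$. Define

$$\mathcal T=\{b,\dots,c-k\},\qquad\mathcal T'=\{c,\dots,z-1\}.$$

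These sets are nonempty, and they are disjoint because $k\ge1$. Let $\alpha_t$ be the fraction of pairs $(\tau,\tau')\in\mathcal T\times\mathcal T'$ with $\tau\le t<\tau'$. For a uniform coin $\omega$, set

$$g^\omega_t(s,a)=\alpha_tr^\omega_t(s,a)-\frac{\mathbf 1\{t\in\mathcal T\}}{|\mathcal T|}\bar V_t(s)+\frac{\mathbf 1\{t\in\mathcal T'\}}{|\mathcal T'|}V^\omega_t(s).$$

This sequence vanishes outside $[b,z)$ and has $\operatorname{sp}(g^\omega_t)\le\lambda$. For $t<c$ it does not depend on $\omega$. Along any trajectory, its total is the average over $(\tau,\tau')\in\mathcal T\times\mathcal T'$ of

$$F_{\tau,\tau'}=-\bar V_\tau(s_\tau)+\sum_{t=\tau}^{\tau'-1}r^\omega_t(s_t,a_t)+V^\omega_{\tau'}(s_{\tau'}).$$

Conditioning on $\omega$ and applying Proposition 3.1(a) gives

$$\mathbb EF_{\tau,\tau'}\le\mathbb E\big[V^\omega_\tau(s_\tau)-\bar V_\tau(s_\tau)\big],\tag{3}$$

with equality under a greedy policy for $V^\omega$.

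*Fairness.* An informed learner chooses its actions before time $\tau$ from rewards up to time $\tau-1+k<c$. Hence $s_\tau$ is independent of $\omega$, and the right side of (3) is zero.

*Gain.* On $[p,b)$, let $\pi^1$ maximize and $\pi^0$ minimize the mean of $u_b(s_b)$. From time $b$ on, let $\pi^i$ be greedy for $V^i$. Under $\pi^\omega$, started from $s_p=s$,

$$\mathbb EF_{\tau,\tau'}=\tfrac14\big(\mathbb E^{\pi^1}u_\tau(s_\tau)-\mathbb E^{\pi^0}u_\tau(s_\tau)\big)\ge\tfrac14\big(\mathbb E^{\pi^1}u_b(s_b)-\mathbb E^{\pi^0}u_b(s_b)\big)=\tfrac14w(s).$$

The inequality is Proposition 3.1(b), which applies because the two rewards agree on $[b,\tau)$. The required scenario is $(g^\omega/\lambda,\pi^\omega)$. ∎

## C Proofs of Lemmas 5.3 and 5.4

**Proof of Lemma 5.3.** If $n_B=0$, then $X^B=0$. Otherwise consider the planning window $[x,x+n_B)$. On this window, let $\hat V$ be the optimal value in the forecast model, and let $\tilde V$ be the true value of the computed plan. The functions $\hat V,\tilde V,V^B$ all vanish at time $x+n_B$. We use the bound $|(\hat P_t-P_t)f|\le\delta\operatorname{sp}(f)$.

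Put $\sigma=\max_t\operatorname{sp}(\hat V_t)$. The function $\hat V$ is also the optimal value for the *true* kernels and the rewards $\hat r_t+(\hat P_t-P_t)\hat V_{t+1}$ on the window. These rewards lie in $[-\delta\sigma,1+\delta\sigma]$. Hence $\sigma\le D(1+2\delta\sigma)\le D+\sigma/2$, so $\sigma\le2D$.

At a greedy action for $V^B$,

$$V^B_t-\hat V_t\le(r_t-\hat r_t)+(P_t-\hat P_t)V^B_{t+1}+\hat P_t(V^B_{t+1}-\hat V_{t+1}).$$

At the planned action,

$$\hat V_t-\tilde V_t=(\hat r_t-r_t)+(\hat P_t-P_t)\hat V_{t+1}+P_t(\hat V_{t+1}-\tilde V_{t+1}).$$

Induction gives $V^B_x-\hat V_x\le n_B(\epsilon+D\delta)$ and $\hat V_x-\tilde V_x\le n_B(\epsilon+2D\delta)$. After the block, the optimal continuation is at least as good as the rest of the plan. Thus $X^B\le V^B_x-\tilde V_x\le\eta_B$. ∎

**Proof of Lemma 5.4.** Let $J$ start at $x$, and write $p=p_J$. For a child $J'=[x',y')$, put $u^{J'}=V^J-V^{J'}$. The definitions give $y'\le c_{J'}\le c_J$. By telescoping,

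$$X^J(s)=\sum_{J'}\mathbb E^{\hat\pi}\big[X^{J'}(s_{x'})+u^{J'}_{x'}(s_{x'})-u^{J'}_{y'}(s_{y'})\ \big|\ s_x=s\big].$$

Proposition 3.1(b) gives $u^{J'}_{x'}\le M^+_{x',y'}u^{J'}_{y'}$. Given $s_{x'}$, the mean of $u^{J'}_{y'}(s_{y'})$ is at least $M^-_{x',y'}u^{J'}_{y'}(s_{x'})$. Consequently,

$$X^J\le\sum_{J'}M^+_{x,x'}\big(X^{J'}+\operatorname{osc}_{x',y'}u^{J'}_{y'}\big).$$

Applying $M^+_{p,x}$, subadditivity and Proposition 3.1(c), we obtain

$$U^J\le\sum_{J'}\Big(M^+_{p,x'}X^{J'}+\operatorname{osc}_{p,y'}u^{J'}_{y'}\Big).\tag{4}$$

*The second term in (4).* It is the stake of the fork with

$$V^1=V^J,\quad V^0=V^{J'},\quad b=y',\quad c=c_{J'},\quad z=x+2|J|,$$

and the corresponding truncated rewards. All spans involved are at most $2|J|$. For a root, this uses $D\le h_H$. There are two cases.

- If $J'$ is a block, then $c-k-b+1=m$ and $z-c\ge h_0+m-K-1\ge m$. The weight is at most $1+2h_0/m\le9\kappa$. There are $h_0/m\le4\kappa$ such forks.
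- If $J'$ is a node of length $h$, then $h\ge3k$. Hence $c-k-b+1\ge2h/3$, and also $z-c\ge2h$. The weight is at most $1+6h/(2h/3)=10$.

*The first term in (4).* For a block it is at most $\eta_{J'}$, by Lemma 5.3. For a node of length $h$, we have $p\le p_{J'}$ and

$$M^+_{p,x'}X^{J'}=M^+_{p,p_{J'}}U^{J'}=M^-_{p,p_{J'}}U^{J'}+\operatorname{osc}_{p,p_{J'}}U^{J'}.$$

The last term is the stake of the fork with zero rewards and

$$V^1_t=U^{J'}_t,\quad V^0=0,\quad b=x'-2h,\quad c=x'-h,\quad z=x'.$$

Since $0\le U^{J'}_t\le2h$, its weight is at most $1+2h/(2h/3)=4$. Substituting in (4) proves (2). ∎

## D Proof of Proposition 5.5

Fix a root $J_*$ and a state $s$ at its anchor. All nodes below belong to the tree of $J_*$. The scenario we construct does not depend on $s$.

**Geometry.** Let $N(J)$ be the set of nodes at the level of $J$ whose territories meet $I_J$, including $J$ itself. Their starting points are within $3|J|$ of that of $J$, so $|N(J)|\le7$. Let $\mathcal N(J)$ be the union of the sets $N(\cdot)$ over $J$ and its ancestors. We need two facts.

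- **(G1)** A node of level at least that of $J$ whose territory meets $I_J$ belongs to $\mathcal N(J)$. This holds because $I_J$ is contained in the territory of each ancestor.
- **(G2)** If the node $J'$ is a child of $J$, every node of $N(J')$ has anchor at least $p_J$. Indeed, let $x',x$ be their starting points and $h=|J'|$. Such an anchor is at least $x'-5h\ge x-6h=p_J$.

**The scenario.** Give each node an independent *label* with three independent parts:

- a mark, present with probability $q_0=1/8$ at level $0$ and $q_\ell=1/(7H+1)$ at each level $\ell\ge1$;
- a fork chosen uniformly from its list;
- a uniform coin.

By Lemma 5.2, the fork and the coin determine a pair $(g^J,\pi^J)$. Extend $\pi^J$ to all of $I_J$ in a fixed way.

Call $J$ *active* if it is marked and no other node of $\mathcal N(J)$ is marked. Define

$$g=\sum_{J\text{ active}}g^J.$$

At time $t$, the policy $\pi$ considers all marked nodes whose territories contain $t$, whether active or not. It follows $\pi^J$ for the one of highest level, breaking ties by position. If there is none, it takes a fixed action.

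By (G1), any other marked node whose territory meets that of an active $J$ has lower level. So active territories are disjoint, and $\pi=\pi^J$ throughout each active territory. In particular, $\operatorname{sp}(g_t)\le1$. Given the marks and the forks, $g$ is an independent sum of fair sequences. By Lemma 5.1, $g$ is fair, so $(g,\pi)$ is a scenario on $I_{J_*}$.

All expectations below are under $\pi$. Its definition has the following consequence.

- **(G3)** Given all labels, the law of $s_t$ depends only on the labels of nodes with anchor strictly less than $t$.

**The gain.** Let $E_J$ be the event that no node of $\mathcal N(J)$ is marked. Then

$$\Pr(E_J)\ge(7/8)^7\Big(1-\frac1{7H+1}\Big)^{7H}\ge e^{-2}\ge\frac18.$$

A node of level $\ell$ is therefore active with probability at least $q_\ell/8$. Put

$$\bar w_J=\mathbb E[w_J(s_{p_J})\mid E_J].$$

The event that $J$ is active differs from $E_J$ only in the mark of $J$. By (G3), $s_{p_J}$ has the same law under both events. Under either one, it is independent of the fork and coin of $J$.

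Suppose $J$ has $n$ forks, each of weight at most $\lambda$. By Lemma 5.2, $J$ contributes at least

$$\frac{q_\ell}8\cdot\frac{\bar w_J}{4\lambda n}$$

to the gain. By Lemma 5.4, $32\lambda n/q_\ell$ is at most $9216\kappa^2$ at level $0$, and at most $15360H$ at higher levels. Both are at most $\rho$, so

$$\text{gain from }s\ \ge\ \frac1\rho\sum_J\bar w_J.\tag{5}$$

**The recursion.** Put $\Phi_J=\mathbb E[U^J(s_{p_J})\mid E_J]$. Let the node $J'$ be a child of $J$. The event $E_{J'}$ adds to $E_J$ the requirement that no node of $N(J')$ is marked. By (G2), (G3) and the independence of the labels, $s_{p_J}$ has the same law given $E_{J'}$ as given $E_J$. Hence

$$\mathbb E\big[M^-_{p_J,p_{J'}}U^{J'}(s_{p_J})\mid E_J\big]=\mathbb E\big[M^-_{p_J,p_{J'}}U^{J'}(s_{p_J})\mid E_{J'}\big]\le\Phi_{J'}.$$

The inequality holds because, given the labels, $\pi$ is one of the policies in the minimum defining $M^-$.

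Taking conditional expectations in (2) now gives $\Phi_J\le\bar w_J+\sum_{J'}\Phi_{J'}$ at positive levels, and $\Phi_J\le\bar w_J+\eta_J$ at level $0$. Summing over the tree,

$$U^{J_*}(s)=\Phi_{J_*}\le\sum_J\bar w_J+\eta_{J_*}.$$

Together with (5), this proves the proposition. ∎

## E Proof of Theorem 4.1

If $\delta>1/(4D)$, the error term in the theorem exceeds $T$ and there is nothing to prove. So assume $\delta\le1/(4D)$.

Write $h=h_H$, and split the roots into six classes by their index modulo $6$. Fix a nonempty class $J_1,\dots,J_n$, with starting points $x_i=x_1+6(i-1)h$. Use the same formula to define $x_{n+1}$. Put $p_i=x_i-2h$ and $b_i=x_i+2h$. Then $I_{J_i}=[p_i,b_i)$ and $p_{i+1}=b_i+2h$.

**The remaining regret.** For $t\le x_i$, define

$$W^i_t(s)=\max_\pi\mathbb E^\pi\Big[\sum_{j=i}^nX^{J_j}(s_{x_j})\ \Big|\ s_t=s\Big],\qquad W^{n+1}=0.$$

Dynamic programming gives

$$W^i_t=M^+_{t,x_i}W^i_{x_i},\qquad W^i_{x_i}=X^{J_i}+M^+_{x_i,x_{i+1}}W^{i+1}_{x_{i+1}}.$$

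Since $h\ge D$, Proposition 3.2 yields $\operatorname{sp}(W^i_{x_i})\le2h+\frac16\operatorname{sp}(W^{i+1}_{x_{i+1}})$. By backward induction, $\operatorname{sp}(W^i_t)\le3h$ for all $i$ and all $t\le x_i$.

Put $v_i=\operatorname{osc}_{p_i,b_i}W^{i+1}_{b_i}$. Subadditivity gives

$$W^i_{p_i}\le U^{J_i}+W^{i+1}_{p_i}=U^{J_i}+v_i+M^-_{p_i,b_i}W^{i+1}_{b_i}.\tag{6}$$

The function $v_i$ is the stake of the fork with zero rewards and

$$V^1=W^{i+1},\quad V^0=0,\quad p=p_i,\quad b=b_i,\quad c=b_i+h,\quad z=p_{i+1}.$$

Its weight is at most $1+3h/(2h/3)\le6$.

**One scenario for the class.** On $[p_i,p_{i+1})$, choose with equal probability the scenario of this fork or the scenario of Proposition 5.5 for $J_i$. In both cases, let the policy on $[b_i,p_{i+1})$ be greedy for $W^{i+1}$. This is allowed in the first case because every policy is greedy for $V^0=0$. It is allowed in the second because that scenario ends at $b_i$. Since $\rho\ge24$ and $v_i\ge0$, the gain of the mixture from $s$ is at least

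$$\frac{U^{J_i}(s)+v_i(s)-\eta_{J_i}}{2\rho}.$$

Draw these $n$ scenarios independently and concatenate them. If $p_1>0$, follow $\hat\pi$ with zero reward until $p_1$. The state $s_{p_i}$ is independent of the $i$-th draw. Lemma 5.1 therefore gives

$$\sum_{i=1}^n\mathbb E\big[U^{J_i}(s_{p_i})+v_i(s_{p_i})\big]\le2\rho R_k(P)+\sum_{i=1}^n\eta_{J_i}.\tag{7}$$

**Telescoping.** Under the concatenated policy,

$$\mathbb E\,M^-_{p_i,b_i}W^{i+1}_{b_i}(s_{p_i})\le\mathbb E\,W^{i+1}_{b_i}(s_{b_i})=\mathbb E\,W^{i+1}_{p_{i+1}}(s_{p_{i+1}}).$$

The equality uses greediness on $[b_i,p_{i+1})$. Thus (6) telescopes in expectation, and $\mathbb EW^1_{p_1}(s_{p_1})$ is at most the left side of (7).

The state $s_{p_1}$ has the same law as under $\hat\pi$. By the definition of $W^1$,

$$\sum_{i=1}^n\mathbb E^{\hat\pi}X^{J_i}(s_{x_i})\le\mathbb EW^1_{p_1}(s_{p_1})\le2\rho R_k(P)+\sum_{i=1}^n\eta_{J_i}.$$

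Summing over the six classes and using (1),

$$\mathcal R(\mathrm{CHDP};P,r)\le12\rho R_k(P)+\sum_B\eta_B.$$

Each time step lies in at most $\lceil(K+1)/m\rceil\le4\kappa$ planning windows. Hence $\sum_B\eta_B\le4\kappa T(2\epsilon+3D\delta)\le12\kappa T(\epsilon+D\delta)$. Finally, $\rho\le2^{15}\big(\kappa^2+\log(2+D/k)\big)$. ∎

## F Proof of Theorem 4.4

In the construction, one decision has consequences on $H$ time scales. An informed learner can predict their sum from past rewards with average error $O(\sqrt H)$. This is related to Drucker's (2013) prediction of future averages of an adversarial sequence. An algorithm that lacks the kernels cannot tell which action has which consequence, and loses order $H$.

**The kernels.** Put $d=K+2$ and $n=2^H$. A *phase* consists of rounds $0,\dots,n-1$, each of $d$ steps. For each $\ell=1,\dots,H$, split the rounds into consecutive *$\ell$-groups* of $2^\ell$ rounds.

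The actions are $\pm1$. The states are $\mathsf{wait}=s_0$, $\mathsf{hold}_{\pm1}$, $\mathsf{done}$, and $(\ell,\pm1)$ for $1\le\ell\le H$. Each round $i$ of each phase has its own sign $\zeta_i\in\{\pm1\}$, and these signs index the family $\mathcal P$. The state stays fixed except as follows.

1. At the first step of round $i$, action $a$ moves $\mathsf{wait}$ to $\mathsf{hold}_a$ with probability $1/(n-i)$.
2. At the last step of round $i$, $\mathsf{hold}_a$ moves to $(\ell,\zeta_ia)$ with probability $2^{-\ell}$ for each $\ell$, and to $\mathsf{done}$ with the remaining probability.
3. At the last step of an $\ell$-group, every transition into $(\ell,\pm1)$, including a self-loop, is redirected to $\mathsf{done}$.
4. At the last step of a phase, all states move to $\mathsf{wait}$. This overrides the other rules.

There are $\lfloor T/(nd)\rfloor$ phases. In any remaining steps, all states move to $\mathsf{wait}$. The resets give $D\le nd$. Under any strategy, the chain is in $\mathsf{wait}$ at the start of round $i$ with probability $(n-i)/n$. It therefore leaves $\mathsf{wait}$ in that round with probability $1/n$.

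**An algorithm without the kernels.** Let $r$ equal $1$ in the states $(\ell,+1)$ and $0$ elsewhere. The optimal policy plays $\zeta_i$ in round $i$. Per phase, it earns

$$\sum_{\ell=1}^H2^{-\ell}\,d\,\frac{2^\ell-1}2\ge\frac{dH}4.$$

Draw the signs independently and uniformly. The sign $\zeta_i$ appears only in a kernel $K+1$ steps after the decision of round $i$, so that decision is independent of $\zeta_i$. Any algorithm thus earns half the optimum in expectation. For some $P\in\mathcal P$, its regret is at least $dH/8$ times the number of phases.

**An informed learner.** Now let $P\in\mathcal P$ and the rewards be arbitrary, and fix a phase. Wherever actions do not affect transitions, the learner maximizes the immediate reward and incurs no regret.

Let $\beta_{j,\ell}\in[-1,1]$ be the average, over the steps $t$ of round $j$, of

$$\max_ar_t((\ell,+1),a)-\max_ar_t((\ell,-1),a).$$

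Define

$$Z_{i,\ell}=2^{-\ell}\sum_{\substack{j>i\\ j\text{ in the }\ell\text{-group of }i}}\beta_{j,\ell},$$

and set $Z_{i,\ell}=0$ for $i\notin[0,n)$.

Consider the state $\mathsf{wait}$ at the start of round $i$. Let $Y_i$ be $n-i$ times the optimal action value of $+1$ minus that of $-1$. Then

$$Y_i=c_i+y_i+\zeta_id\sum_\ell Z_{i,\ell}.$$

Here $c_i$ comes from the immediate rewards and is known. The term $y_i$ comes from the holding states and satisfies $|y_i|\le d$.

The learner plays the sign of

$$\hat Y_i=c_i+\zeta_id\sum_\ell Z_{i-2^\ell,\ell},$$

where the sum uses only completed groups. If this action is suboptimal, then $|Y_i|\le|Y_i-\hat Y_i|$. Regret is the expected sum of the gaps in optimal action value. With $e_{i,\ell}=Z_{i,\ell}-Z_{i-2^\ell,\ell}$, the regret in the phase is therefore at most

$$\frac1n\sum_{i=0}^{n-1}|Y_i-\hat Y_i|\le d+\frac dn\sum_{i=0}^{n-1}\Big|\sum_\ell e_{i,\ell}\Big|.\tag{8}$$

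We show that the errors at different scales are almost orthogonal. We have $|Z_{i,\ell}|\le1$. Within an $\ell$-group, $Z_{i,\ell}$ changes by at most $2^{-\ell}$ per round and ends at zero. Hence

$$\sum_{i\in\mathbb Z}|Z_{i+1,\ell}-Z_{i,\ell}|\le2n2^{-\ell},\qquad\sum_{i\in\mathbb Z}|e_{i+1,\ell}-e_{i,\ell}|\le4n2^{-\ell}.$$

For $\ell\le\ell'$, summation by parts gives

$$\Big|\sum_{i\in\mathbb Z}e_{i,\ell}e_{i,\ell'}\Big|=\Big|\sum_{i\in\mathbb Z}Z_{i,\ell}\big(e_{i,\ell'}-e_{i+2^\ell,\ell'}\big)\Big|\le4n2^{\ell-\ell'}.$$

It follows that

$$\sum_{i\in\mathbb Z}\Big(\sum_\ell e_{i,\ell}\Big)^2\le4n\sum_{\ell,\ell'}2^{-|\ell-\ell'|}\le12nH.$$

By Cauchy–Schwarz, (8) is at most $d(1+\sqrt{12H})\le5d\sqrt H$. So for every $P\in\mathcal P$, the benchmark $R_0(P)$ is at most $5d\sqrt H$ times the number of phases. Comparing with $dH/8$ proves the theorem. ∎

## G Proof of Proposition 4.5

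There are three states $\mathsf x=s_0,\mathsf y,\mathsf z$, and the action names the next state. Every optimal value function satisfies $\max V_{t+1}\le V_t\le1+\max V_{t+1}$, so $D=1$. Planning separately on disjoint intervals of $k+1$ steps loses at most $D$ on each interval except the last, where it loses nothing. Hence $R_k(P)\le T/(k+1)$.

Put $n=K+1\ge2$, and use the rewards

$$r(\mathsf x,\mathsf x)=\tfrac58,\qquad r(\mathsf y,\mathsf z)=\tfrac12,\qquad r(\mathsf z,\mathsf y)=1.$$

Add one *entry edge*: $r(\mathsf x,\mathsf y)=1$ if $n$ is even, and $r(\mathsf x,\mathsf z)=3/4$ if $n$ is odd. All other rewards are zero.

Let $\phi(\mathsf x)=\phi(\mathsf z)=1/4$ and $\phi(\mathsf y)=0$. Give the edge $(s,s')$ the cost

$$\tfrac34+\phi(s)-\phi(s')-r(s,s').$$

The entry edge and the two edges between $\mathsf y$ and $\mathsf z$ cost $0$. Waiting at $\mathsf x$ costs $1/8$. Every other edge costs at least $1/2$.

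Call the total edge cost of a path, plus $\phi$ at its endpoint, its *loss*. A path of length $N$ from $\mathsf x$ earns $3N/4+1/4$ minus its loss.

Among paths of length $n$, entering at once and cycling ends at $\mathsf z$, with loss $1/4$. Waiting once, then entering and cycling, ends at $\mathsf y$, with loss $1/8$. Every other path has loss at least $1/4$.

So MPDP waits at each of the first $T-K$ steps, and its loss is at least $(T-K)/8$. Entering at once and cycling until time $T$ has loss at most $1/4$. The regret is therefore at least $(T-K-2)/8$. ∎
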